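# A Short Proof of the $O(1/k)$ Bound for D-DistADMM

Claude

*Autonomous unpublished manuscript*

**Abstract—** The D-DistADMM algorithm of Khatana and Salapaka minimizes a sum of convex functions over a directed network. It replaces the averaging step of ADMM by a consensus protocol with a fixed tolerance $\varepsilon$. We give a short, self-contained proof of their main theorem: for real-valued convex functions that are bounded below, and a nonempty compact solution set, the Lagrangian gap of the averaged iterates is $O(1/k)+O(\varepsilon)$. The first term has the original constants. The second is at most $K\varepsilon$ for all sufficiently small $\varepsilon$, uniformly in the iteration and the multiplier. The proof expands two squares and uses them twice, once to obtain the rate and once to bound the iterates. The second use also closes a gap in the original argument.

**keywords:** *Distributed optimization, ADMM, directed graphs, approximate consensus, non-summable errors.*

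## I. INTRODUCTION

Consider $n$ agents that communicate along the edges of a directed graph and wish to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where agent $i$ alone knows the convex function $f_i:\mathbb R^p\to\mathbb R$. The Alternating Direction Method of Multipliers (ADMM) splits (1) into local minimizations and a network-wide average [2]. With exact updates, ADMM has an ergodic $O(1/k)$ rate [3], [4]. Khatana and Salapaka [1] compute the average only to within $\varepsilon$. Their Theorem 2 states that the resulting method, D-DistADMM, keeps this rate up to an additive $O(\varepsilon)$.

Several later works build on [1]. Reference [5] treats an asynchronous variant by the same method of proof, and [6] states the corresponding bound for quantized messages. Reference [7] lets the tolerance vary with the iteration, while [8] computes the average exactly.

The proofs in [1] and [5] treat the consensus output as a perturbed solution of a second subproblem. They introduce a subgradient of an indicator function and carry the perturbation through the ADMM inequalities. The resulting errors are products of $\varepsilon$ with the iterates, so the iterates must be bounded. For this, [1] uses the supremum $R_d$ of the diameters of all sublevel sets of the objective. The sublevel sets of a real-valued function exhaust the space, so $R_d=\infty$ and this step needs a replacement.

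In this article we work with the input $z^k$ of the consensus protocol. It splits as $z^k=y^k+\lambda^k/\gamma$, where the primal part $y^k$ and the dual part $\lambda^k/\gamma$ are nearly orthogonal. The whole effect of the inexact consensus is then one inner product, and the rate follows by telescoping. The same computation shows that, for small $\varepsilon$, $\|z^k\|$ can increase only inside a fixed ball. We need no optimality condition for $y^k$, no indicator function, no saddle point and no result from [1].

The ingredients have precedents. The telescoping sum is that of [3], [4], and $z^k$ is the Douglas–Rachford variable of ADMM [9]. The growth estimate is a standard recession argument [10, Sec. 8]. Coercivity or compactness has been used to withstand non-summable errors in the proximal point method [11] and in subgradient methods [12], and [13] uses regularization for this purpose. The contribution here is to combine these ideas into a short and complete proof for D-DistADMM.

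Section II fixes the notation and the problem. Section III recalls the algorithm and proves the accuracy of its consensus step. Section IV states the theorem, and Section V gives two examples concerning its hypotheses. Section VI concludes and contains the proof.

## II. DEFINITIONS, PROBLEM FORMULATION AND ASSUMPTIONS

### A. Definitions, Notation and Assumptions

A vector $x\in\mathbb R^{np}$ consists of blocks $x_1,\dots,x_n\in\mathbb R^p$, one for each agent. Superscripts count ADMM iterations, and all norms are Euclidean. The orthogonal projection $\Pi$ replaces every block by the mean of the blocks, and $Q=I-\Pi$. We write $\mathcal N_i^-$ for the in-neighbors of agent $i$ and $D$ for an upper bound on the diameter of the graph.

**Assumption 1.** *The graph is strongly connected, and its weight matrix $P=[p_{ij}]$ is nonnegative, column-stochastic and primitive.*

### B. Problem Formulation

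Let $F(x)=\sum_i f_i(x_i)$ and $\mathcal C=\{x:\|x_i-x_j\|\le\varepsilon\text{ for all }i,j\}$. Following [1], problem (1) is relaxed to

$$\text{minimize } F(x)\quad\text{subject to } x=y,\ \ y\in\mathcal C, \tag{2}$$

with Lagrangian $L(x,y,\lambda)=F(x)+\langle\lambda,x-y\rangle$. Put $\delta=\sqrt n\,\varepsilon$. Each block of a point of $\mathcal C$ is within $\varepsilon$ of the mean, so

$$\|Qx\|\le\delta\qquad\text{for all }x\in\mathcal C. \tag{3}$$

## III. THE *D-DistADMM* METHOD

Given $\gamma>0$ and arbitrary $y^0,\lambda^0\in\mathbb R^{np}$, the method of [1] computes, for $k\ge1$,

$$x^{k}=\operatorname*{argmin}_x\Big\{F(x)+\langle\lambda^{k-1},x-y^{k-1}\rangle+\tfrac\gamma2\|x-y^{k-1}\|^2\Big\}, \tag{4}$$

$$z^k=x^k+\lambda^{k-1}/\gamma,\qquad y^k=\text{the output of $\varepsilon$-consensus on }z^k, \tag{5}$$

$$\lambda^k=\lambda^{k-1}+\gamma(x^k-y^k). \tag{6}$$

Only the computation of $y^k$ requires communication.

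### A. Finite-time $\varepsilon$-consensus protocol

On input $z$, the agents run the push-sum iteration [14] from $u_i(0)=z_i$ and $v_i(0)=1$:

$$u_i(t+1)=\sum_j p_{ij}u_j(t),\qquad v_i(t+1)=\sum_j p_{ij}v_j(t),\qquad w_i(t)=\frac{u_i(t)}{v_i(t)}.$$

Agent $i$ returns $y_i=w_i(t)$ at a time $t$ such that, for some $t'\le t$,

$$\|y_i-w_j(t')\|\le\varepsilon\quad\text{for all }j. \tag{7}$$

The convergence theorem of [1] concerns outputs that are pairwise $\varepsilon$-close, which is the case $t'=t$.

The distributed stopping test of [1], [15] enforces (7) with $t'=t-D$. Radii are reset to zero every $D$ rounds and updated by

$$R_i(t+1)=\max_{j\in\mathcal N_i^-\cup\{i\}}\big\{\|w_i(t+1)-w_j(t)\|+R_j(t)\big\}.$$

Agent $i$ returns its estimate if $R_i<\varepsilon$ just before a reset, and the rounds continue until every agent has returned. We include $j=i$ in the maximum so that paths shorter than $D$ are counted. The triangle inequality along a path from $j$ to $i$ then gives $\|w_i(t)-w_j(t-D)\|\le R_i(t)$.

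### B. Accuracy of the $y$ update

**Lemma 1.** *Under Assumption 1, the protocol terminates with either stopping rule, and*

$$y^k=\Pi z^k+e^k\quad\text{with}\quad\|e^k\|\le\delta\qquad(k\ge1). \tag{8}$$

*Proof.* Let $\bar z$ be the mean of the input blocks. Since $P$ has no zero row, $v_i(t)>0$. By the Perron–Frobenius theorem [16], $P^t\to\pi\mathbf 1^T$ for a positive vector $\pi$. Hence $w_i(t)\to\bar z$, the pairwise distances and the radii tend to zero, and the protocol stops.

Column-stochasticity preserves $\sum_j u_j=n\bar z$ and $\sum_j v_j=n$. Thus $\bar z=\sum_j\frac{v_j(t')}{n}w_j(t')$ is a convex combination of the points $w_j(t')$, and (7) gives $\|y_i-\bar z\|\le\varepsilon$. $\square$

Nothing about the protocol other than (8) is used below.

## IV. CONVERGENCE RESULTS FOR *D-DistADMM*

The remaining hypotheses are those of [1].

**Assumption 2.** *The solution set $\Omega^*$ of (2) is nonempty and compact.*

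**Assumption 3.** *Each $f_i:\mathbb R^p\to\mathbb R$ is convex and bounded below. It need not be differentiable.*

Define $\hat x^\ell=\frac1\ell\sum_{k=1}^\ell x^k$ and $\hat y^\ell=\frac1\ell\sum_{k=1}^\ell y^k$.

**Theorem 1** (Theorem 2 of [1]). *Let Assumptions 1–3 hold. For every $\varepsilon>0$, $(x^*,y^*)\in\Omega^*$, $\lambda\in\mathbb R^{np}$ and $\ell\ge1$,*

$$L(\hat x^\ell,\hat y^\ell,\lambda)-L(x^*,y^*,\lambda)\le\frac{\|\lambda-\lambda^0\|^2}{2\gamma\ell}+\frac{\gamma\|x^*-y^0\|^2}{2\ell}+r_\ell, \tag{9}$$

*where $r_\ell=\gamma\delta\big(3\max_{1\le k\le\ell}\|z^k\|+\|x^*\|+\delta\big)$.*

*Moreover, $r_\ell=O(\varepsilon)$ uniformly in $\ell$, $\lambda$ and $x^*$. That is, there are $\varepsilon_0>0$, depending only on $F$ and $\gamma$, and $K$, depending only on $F,\gamma,y^0,\lambda^0$, such that $r_\ell\le K\varepsilon$ whenever $\varepsilon\le\varepsilon_0$.*

*Proof.* See Subsection VI-A. $\square$

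The symbol $O(\varepsilon)$ has its usual meaning as $\varepsilon\to0$. This is also its meaning in [1], where it absorbs a multiple of $\gamma\varepsilon^2$. The threshold $\varepsilon_0$ is used only to prove that the iterates are bounded, which is the fact that $R_d$ was meant to supply.

## V. EXAMPLES

The proof does not depend on this section. In both examples $\gamma=1$.

**Example 1 (the accuracy bound (8) gives no uniform remainder for large $\varepsilon$).** Let $p=1$, $f_i=|\cdot|$, $\varepsilon>1$, $y_i^0=1$ and $\lambda_i^0=-\varepsilon$. Suppose that every agent receives the mean plus $\varepsilon$. These outputs agree with one another and satisfy (8). Induction gives $\lambda_i^k=-\varepsilon$ and $x_i^k=y_i^k=1+k(\varepsilon-1)$, so the left side of (9) tends to infinity.

Hence any proof that uses only the accuracy of the outputs, as this one and that of [1] do, needs a threshold on $\varepsilon$. We do not claim that push-sum itself produces these errors.

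**Example 2 (real values cannot be dropped).** Reference [1] defines the $f_i$ as real-valued, but also calls them proper and closed. The $O(\varepsilon)$ remainder can fail if the value $+\infty$ is allowed.

Let $n=p=2$, $p_{ij}=\frac12$ and $y^0=\lambda^0=0$, so that consensus is exact after one round. Let $f_i$ be the second coordinate on the closed unit disc centered at $((-1)^i,0)$, and $+\infty$ elsewhere. For $\varepsilon\le1$, the points $(\mp\varepsilon/2,-\sqrt\varepsilon/2)$ form a feasible pair, so $F(x^*)\le-\sqrt\varepsilon$.

Here $\langle\lambda^k,y^k\rangle=0$, $F\ge-2$ and $F(0)=0$. Summing (10) below at $\xi=0$ therefore gives $\|\lambda^\ell\|^2\le4\ell$, and so $\hat x^\ell-\hat y^\ell=\lambda^\ell/\ell\to0$. The two blocks of $\hat y^\ell$ are equal and the discs meet only at the origin, so $\hat x^\ell\to0$. For $\lambda=0$, the left side of (9) thus has a limit of at least $\sqrt\varepsilon$.

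## VI. CONCLUSION

Inexact consensus enters the analysis of D-DistADMM only through a small failure of orthogonality between the primal and dual variables. One estimate of that failure gives both the $O(1/k)$ rate and, for small tolerances, the bound on the iterates that makes the remainder uniform. The argument applies to any averaging routine with the accuracy (8).

### A. Proof of Theorem 1

Replace $F$ by $(F-\inf F)/\gamma$ and divide all multipliers by $\gamma$. This leaves $x^k,y^k,z^k$ unchanged and divides both sides of (9) by $\gamma$. So we may assume that $\gamma=1$ and $F\ge0$. For $k\ge1$, the updates (4)–(6) then give

$$z^k=x^k+\lambda^{k-1}=y^k+\lambda^k,\qquad s^k:=y^{k-1}-z^k\in\partial F(x^k).$$

Write $d^k=x^k-y^{k-1}$ and $E_k(\xi)=\|y^k-\xi\|^2+\|\lambda^k\|^2$.

**Step 1: two squares.** Expanding $\|z^k-\xi\|^2$ with $z^k=x^k+\lambda^{k-1}$ gives, for every $\xi$,

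$$2\langle s^k,x^k-\xi\rangle+\|d^k\|^2=E_{k-1}(\xi)-\|z^k-\xi\|^2. \tag{10}$$

Expanding it with $z^k=y^k+\lambda^k$ gives $E_k(\xi)-\|z^k-\xi\|^2=2\langle\lambda^k,\xi-y^k\rangle$. By (8), we have $\lambda^k=Qz^k-e^k$ and $Qy^k=Qe^k$, so

$$\langle\lambda^k,\xi-y^k\rangle=\langle z^k,Q\xi-Qe^k\rangle-\langle e^k,\xi-y^k\rangle .$$

Since $\|y^k\|\le\|z^k\|+\delta$, it follows that

$$E_k(\xi)-\|z^k-\xi\|^2\le2\delta\big(3\|z^k\|+\|\xi\|+\delta\big)\qquad\text{if }\|Q\xi\|\le\delta. \tag{11}$$

**Step 2: the rate.** By (3), we may take $\xi=x^*$. For $1\le k\le\ell$, the subgradient inequality, (10) and (11) give

$$2\big(F(x^k)-F(x^*)\big)\le E_{k-1}(x^*)-E_k(x^*)+2r_\ell .$$

Sum over $k$ and use the convexity of $F$. Then add the equality $2\ell\langle\lambda,\hat x^\ell-\hat y^\ell\rangle=2\langle\lambda,\lambda^\ell-\lambda^0\rangle$, which follows from (6). As $L(x^*,y^*,\lambda)=F(x^*)$, the result is

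$$2\ell\big[L(\hat x^\ell,\hat y^\ell,\lambda)-L(x^*,y^*,\lambda)\big]\le\|x^*-y^0\|^2+\|\lambda-\lambda^0\|^2-\|\lambda-\lambda^\ell\|^2+2\ell r_\ell .$$

This proves (9). It remains to bound $r_\ell$.

**Step 3: linear growth.** There is $a\ge1$ such that

$$\|x\|\le a\big(1+F(x)+\|Qx\|\big)\qquad\text{for all }x. \tag{12}$$

Otherwise, choose points $\zeta^m$ violating (12) with $a=m$. Then $\|\zeta^m\|\to\infty$, and along a subsequence $\zeta^m/\|\zeta^m\|$ tends to a unit vector $h$ with $Qh=0$. Fix $t\ge0$ and put $\tau_m=t/\|\zeta^m\|$. Since $\tau_mF(\zeta^m)\le t/m$, continuity and convexity give

$$F(x^*+th)=\lim_m F\big((1-\tau_m)x^*+\tau_m\zeta^m\big)\le F(x^*).$$

The blocks of $h$ are equal, so $x^*+th\in\mathcal C$. Thus a whole ray is optimal, contrary to Assumption 2. Inequality (12) does not involve $\varepsilon$, so $a$ can be chosen to depend on $F$ alone.

**Step 4: the iterates are bounded.** Assume $\delta\le1/(6a)$, and let $k\ge2$. Put

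$$M=\max_{\|\xi\|\le1}F(\xi),\qquad G_k=\langle s^k,x^k\rangle+\tfrac12\|d^k\|^2 .$$

The subgradient inequality, tested at a unit vector in the direction of $s^k$, gives $F(x^k)+\|s^k\|\le M+\langle s^k,x^k\rangle$. Also $\|Qx^k\|\le\|Qy^{k-1}\|+\|d^k\|\le1+\|d^k\|$. Since $z^k=x^k-d^k-s^k$, inequality (12) and $2\|d^k\|\le2+\frac12\|d^k\|^2$ yield

$$\|z^k\|\le a\big(2+F(x^k)+\|s^k\|+2\|d^k\|\big)\le a(M+4+G_k). \tag{13}$$

Now suppose that $\|z^k\|>\|z^{k-1}\|$. At $\xi=0$, identity (10) and inequality (11), the latter with index $k-1$, give

$$G_k\le\tfrac12\big(E_{k-1}(0)-\|z^{k-1}\|^2\big)\le3\delta\|z^k\|+1 .$$

Substituting in (13) and using $3a\delta\le\frac12$, we obtain $\|z^k\|\le2a(M+5)$. So the norm can increase only to a value at most $2a(M+5)$, and by induction

$$\|z^k\|\le B:=\max\{\|z^1\|,\,2a(M+5)\}\qquad\text{for all }k\ge1 .$$

The point $z^1$ is computed before any consensus step, so $B$ does not depend on $\varepsilon$.

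Finally, $0\in\mathcal C$ gives $F(x^*)\le F(0)\le M$, and then (3) and (12) give $\|x^*\|\le a(M+2)\le B$. Hence $r_\ell\le\delta(4B+\delta)\le5B\delta$. Undoing the scaling, the theorem holds with

$$\varepsilon_0=\frac1{6a\sqrt n},\qquad K=5\gamma\sqrt n\,B. \qquad\square$$
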